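# On Periodic and Filippov Stabilizability for Completely Reducible Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Zhang stated that a continuous-time switched linear system is switching stabilizable if and only if some state feedback stabilizes it in Filippov sense. We show that this fails on a nonempty open set of irreducible two-mode systems in every dimension $n\ge3$, even if time-invariant dynamic feedback is allowed. We then prove a replacement for completely reducible systems, a class that contains all irreducible ones. For these systems, switching stabilizability is equivalent to each of three properties: every state can be steered in bounded time into the stable subspace of one periodic switching signal; one fixed mode sequence stabilizes the system, with dwell times that depend smoothly on the sampled state; a time-periodic dynamic feedback makes all Filippov solutions decay exponentially. Each scheme achieves every decay rate below the optimal open-loop rate. A four-dimensional example shows that all three equivalences can fail without complete reducibility.

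## I. Introduction

This paper asks which controllers can stabilize a continuous-time switched linear system (SLS) whose states can all be driven to the origin. The main theorem of Lu and Zhang [1] identifies this property, switching stabilizability, with four others. These are sample-and-hold stabilizability, discrete switching stabilizability, the existence of a control-Lyapunov function that is a minimum of finitely many quadratics, and feedback stabilizability in Filippov sense.

The last equivalence is false. It is obtained in [1] by appeal to [2], under a definition that requires *every* Filippov solution to converge. We give a nonempty open set of stabilizable systems for which no time-invariant controller meets that requirement. The example does not affect results that discard non-attractive sliding motions, such as [3]. The other equivalences of [1] are neither used nor disputed here.

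Our main result shows what can be achieved instead. Call an SLS *completely reducible* if every subspace invariant under all its matrices has an invariant complement. Irreducible systems have this property, and they form an open dense set when there are at least two modes. For a completely reducible SLS, we prove that the following are equivalent:

1. The system is switching stabilizable.
2. There is one periodic switching signal whose stable subspace can be reached from every state, in bounded time and with a bounded number of switches.
3. The system is stabilized by a fixed mode sequence whose dwell times are positive smooth functions of the periodically sampled state direction.
4. The system is globally exponentially stabilized in Filippov sense by a time-periodic dynamic feedback of order $n$.

The supremum of the attainable decay rates is the same in all four statements. Neither complete reducibility nor the time dependence in statement 4 can be dropped.

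The general converse theorems for SLSs [1], [4], [5], like their nonlinear counterparts [6], [7], produce discontinuous laws and rely on sampling or on other non-Filippov solutions. The closest precedent for statement 2 is the Floquet theory of bilinear systems of Colonius and Kliemann [8]; see also [9]. That theory assumes the Lie algebra rank condition on projective space, which is stronger than irreducibility. We need no rank condition. Time-varying feedback is known to remove topological obstructions under suitable controllability hypotheses [10, Ch. 11], and designs for particular bilinear systems appear in [11]. We know of no earlier derivation of statements 3 and 4 from stabilizability, even under the rank condition.

Statement 2 contrasts with stability under arbitrary switching, which periodic signals do not determine [12]. It is also special to continuous time. Countably many invertible matrix products cannot send every state into a proper subspace, so the discrete-time analogue fails for the irreducible, determinant-one system in [5, Example 1].

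The proofs use the flag type of a semigroup, due to San Martin and Tonelli [13], [14]. We also borrow the ideas of Benoist's limit cone [15], Kempf's shortest destabilizing direction [16], Hesselink's bundle over a flag manifold [17], and Ostrand's coverings [18]. The time-invariant obstruction is an instance of the classical index condition; see [10], [19].

Section II gives the definitions. Section III constructs the periodic signal, and Section IV makes the switching times depend continuously on the state. Section V contains the Filippov controller, the two counterexamples and the main theorem.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbb S$ for the unit sphere of $\mathbb R^n$, and $H^0$ for the identity component of a Lie group $H$. The stable subspace of a transition matrix is its spectral subspace for the eigenvalues of modulus less than one.

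## II. Stabilizability Definitions

Consider the SLS
$$\dot x(t)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n,\quad \sigma(t)\in\mathcal Q=\{1,\dots,M\},\tag{1}$$
and put $L=\max_i\|A_i\|$. A *relaxed trajectory* solves $\dot x=A(t)x$, where $A(\cdot)$ is measurable with values in $\operatorname{co}\{A_i\}$.

A *word* $w$ is a finite list of modes $i_1,\dots,i_\ell$ with durations $\tau_1,\dots,\tau_\ell\ge0$. Its duration is $\sum_j\tau_j$ and its transition matrix is
$$\Phi(w)=e^{\tau_\ell A_{i_\ell}}\cdots e^{\tau_1A_{i_1}}.$$
The word $vw$ is $w$ followed by $v$, so that $\Phi(vw)=\Phi(v)\Phi(w)$. A family of words is *continuous* (or *smooth*) if its mode list is fixed and its durations are continuous (or smooth) in the parameter.

**Definition 1 (Switching Stabilizability).** System (1) is *switching stabilizable* if, for each $\epsilon>0$, every sufficiently small initial state admits a measurable signal whose trajectory stays in the $\epsilon$-ball and tends to zero.

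The following lemma is standard; compare [4], [5].

**Lemma 1.** *The following are equivalent, and they persist under small perturbations of the matrices.*

- *(a) System (1) is switching stabilizable.*
- *(b) From each $x\in\mathbb S$, some relaxed trajectory enters the open unit ball.*
- *(c) There are $C,\gamma>0$ such that each initial state admits a piecewise constant signal with $\|x(t)\|\le Ce^{-\gamma t}\|x(0)\|$ for all $t\ge0$.*

*Proof.* The implications (c)⇒(a)⇒(b) are clear. Assume (b). By the chattering lemma [20], each $x\in\mathbb S$ has a word $w$ with $\|\Phi(w)x\|<1$. Compactness gives finitely many words with $\max_{x\in\mathbb S}\min_j\|\Phi(w_j)x\|<1$. This inequality survives small perturbations, and concatenating the words gives (c). ∎

The *optimal rate* $\gamma^*$ is the supremum of the numbers $\gamma$ in (c).

**Definition 2 (Eventually Periodic Stabilizability).** System (1) is *eventually periodically stabilizable* if there are a word $p$ of positive duration and a number $\ell$ with the following property. For every $x$, some word $w$ with at most $\ell$ entries and duration at most $\ell$ sends $x$ into the stable subspace of $\Phi(p)$.

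**Definition 3 (Smooth Sampled-Data Stabilizability).** System (1) is *smoothly sampled-data stabilizable* if there is a smooth family of words $w(x)$, $x\in\mathbb S$, whose durations are positive and have a constant sum $T$, such that $\|\Phi(w(x))x\|\le1/2$.

The corresponding controller applies $w(x(kT)/\|x(kT)\|)$ on $[kT,(k+1)T)$. By compactness it has a positive minimum dwell time.

A *periodic controller of order $m\ge0$* gives the closed loop
$$\dot x=A_{\nu(t,x,z)}x,\qquad \dot z=g(t,x,z),\qquad z\in\mathbb R^m.\tag{2}$$
Here $\nu$ and $g$ are measurable and have a common period in $t$, and $g$ is locally bounded. The controller is *time-invariant* if neither depends on $t$. Write (2) as $\dot y=f(t,y)$ with $y=(x,z)$. Its Filippov solutions [21] are the absolutely continuous solutions of
$$\dot y\in\bigcap_{\delta>0}\ \bigcap_{Z\text{ null}}\overline{\operatorname{co}}\,f\big(t,B(y,\delta)\setminus Z\big).$$

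**Definition 4 (Stabilization in Filippov Sense).** The controller is *stabilizing* if, for each $\epsilon>0$, all Filippov solutions with $y(0)$ sufficiently small stay in the $\epsilon$-ball and tend to zero. It is *globally exponentially stabilizing* if, for some $C,\gamma>0$, all of them satisfy $\|y(t)\|\le Ce^{-\gamma(t-s)}\|y(s)\|$ for $t\ge s$.

The Filippov stabilizability of [1] is the time-invariant case with $m=0$. A scheme of any of these three kinds *has rate $\gamma$* if its trajectories are bounded by a constant times $e^{-\gamma t}$ times the initial norm.

## III. Connection to Periodic Switching

Throughout Sections III and IV, system (1) is completely reducible and switching stabilizable. We first find a manifold of flags on which the system is controllable. We then attach a subspace to each of these flags and show that the subspaces cover $\mathbb R^n$.

### A. The System Semigroup and Its Flags

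By complete reducibility, the Lie algebra generated by the $A_i$ is $\mathfrak s\oplus\mathfrak z$, where $\mathfrak s$ is semisimple and the center $\mathfrak z$ consists of semisimple matrices [22, Ch. III]. Write $A_i=B_i+Z_i$ accordingly. The $B_i$ generate $\mathfrak s$. The connected matrix group $G$ with Lie algebra $\mathfrak s$ is closed and has finite center. For every word,
$$\Phi(w)=e^{Z(w)}\Psi(w),\qquad Z(w)=\sum_j\tau_jZ_{i_j},$$
where $\Psi(w)\in G$ is the transition matrix formed with the $B_i$. Let $S$ be the semigroup of all $\Psi(w)$.

**Lemma 2.** *The interior of $S$ in $G$ is nonempty. Near each $g\in\operatorname{int}S$ there is a continuous family of words $c(g')$ with $\Psi(c(g'))=g'$.*

*Proof.* By the accessibility theorem [23, Ch. 3], there are words $v$ with positive durations and arbitrarily small total duration at which the map from durations to $G$ is a submersion. This gives the first claim. If $v$ is short enough, then $g\Psi(v)^{-1}=\Psi(w)$ for some word $w$. Vary the durations of $v$ in $wv$ and apply the implicit function theorem. ∎

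We use the structure theory of semisimple groups as in [24]. An Iwasawa decomposition $G=Ke^{\mathfrak a}U$ determines positive roots and the minimal parabolic subgroup $P=M_0e^{\mathfrak a}U$, where $M_0$ is the centralizer of $\mathfrak a$ in $K$. Let $U^-$ be the opposite unipotent group. For a parabolic subgroup $H\supset P$, let $o\in G/P$ and $q\in G/H$ be the base points, and put
$$\pi:G/P\to G/H,\qquad Y=\pi^{-1}(q)=H/P.$$
The cells $U^-o$ and $U^-q$ are open and dense. The group $H$ has finitely many components, and $Y$ is compact and connected. The group $H^0$ acts on $Y$ through a connected centerless semisimple group whose maximal flag manifold is $Y$.

An *invariant control set* of a semigroup $\Gamma$ is a nonempty set $D$ with $\overline{\Gamma\xi}=D$ for all $\xi\in D$. We quote the following result.

**Lemma 3 ([13], [14]).** *Let $\Gamma$ be a proper subsemigroup with nonempty interior of a connected semisimple Lie group $G$ with finite center.*

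- *(a) $\Gamma$ is not transitive on $G/P$.*
- *(b) For a suitable Iwasawa decomposition, $\operatorname{int}\Gamma$ contains an element $e^a$ with $a$ in the open positive Weyl chamber. There is then a parabolic subgroup $H\supset P$ such that the unique invariant control set $D\subset G/H$ satisfies $q\in D\subset U^-q$, and $\pi^{-1}(D)$ is the invariant control set in $G/P$.*

**Lemma 4.** *The groups $P\subset H$ can be chosen so that the following hold.*

- *(a) There are a compact set $D\supset S^{-1}q$ and an element $h\in P\cap\operatorname{int}S$ such that $h^{-k}\to q$ uniformly on $D$.*
- *(b) Each element of $H^0$ acts on $Y$ in the same way as some element of $H^0\cap\operatorname{int}S$.*

*Proof.* If $S=G$, as happens whenever $G$ is compact, take $H=G$ and $h=I$. Otherwise apply Lemma 3(b) to $\Gamma=S^{-1}$ and put $h=e^{-a}$. Powers of $e^a$ contract compact subsets of $U^-q$ to $q$, which gives (a).

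Let $\xi,\eta\in Y$. The open set $(\operatorname{int}S)\xi$ contains $h\xi\in Y\subset\overline{S^{-1}\eta}$, so it meets $S^{-1}\eta$. Hence some element of $\operatorname{int}S$ sends $\xi$ to $\eta$. This element fixes $q$ and therefore lies in $H$.

Taking $\eta=\xi$ and passing to a power, we see that each $\xi\in Y$ is fixed by an element of the open subsemigroup $\Sigma=H^0\cap\operatorname{int}S$ of $H^0$. Thus both $\Sigma\xi$ and $\Sigma^{-1}\xi$ are neighborhoods of $\xi$. The classes of mutual reachability are open, so $\Sigma$ is transitive on the connected space $Y$. Lemma 3(a), applied to the group through which $H^0$ acts, gives (b). ∎

Fix these choices, and fix a word $\hat h$ with $\Psi(\hat h)=h$.

### B. The Cone of Periodic Growth Rates

Put $\mathfrak d=\mathfrak a\oplus\mathfrak z$ and extend the roots by zero on $\mathfrak z$. The elements of $\mathfrak d$ are commuting semisimple matrices. Grouping their joint eigenvalues by real parts gives
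$$\mathbb R^n=\bigoplus_\chi V_\chi,\qquad \chi\in\mathfrak d^*.$$
On $V_\chi$, the matrix $e^\lambda$ is $e^{\chi(\lambda)}$ times an element of a fixed compact group. The group $M_0$ preserves $V_\chi$, and the root space of $\alpha$ maps $V_\chi$ into $V_{\chi+\alpha}$. Define
$$E_\lambda=\bigoplus_{\chi(\lambda)\le-1}V_\chi,\qquad \mathfrak d^-=\{\lambda\in\mathfrak d:\alpha(\lambda)\le0\text{ for all positive roots }\alpha\}.$$
If $\lambda\in\mathfrak d^-$, then $E_\lambda$ is invariant under $P$ and $\mathfrak z$.

Call a word $p$ a *loop* if $\Psi(p)\in P$. Write $\Psi(p)=me^au$ and set $\lambda(p)=a+Z(p)$. This quantity is additive under concatenation. On a $P$-invariant sum of spaces $V_\chi$, the matrix $\Phi(p)$ is block triangular, and its eigenvalues have moduli $e^{\chi(\lambda(p))}$.

By additivity, the closure $\Lambda_0$ of $\{t\lambda(p):t\ge0,\ p\text{ a loop}\}$ is a convex cone. Put
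$$\Lambda=\{\lambda\in\Lambda_0:\alpha(\lambda)\le0\text{ for every root }\alpha\text{ of the unipotent radical of }H\}.$$
Let $\mathcal W$ be the Weyl group of the Levi factor of $H$, acting trivially on $\mathfrak z$. A representative $\dot\omega\in K\cap H$ of $\omega\in\mathcal W$ satisfies $\dot\omega E_\lambda=E_{\omega\lambda}$.

**Lemma 5.** *The closed convex cone $\Lambda$ is $\mathcal W$-invariant, and each $\mathcal W$-orbit in it meets $\mathfrak d^-$.*

*Proof.* Call a loop regular if no root vanishes on $\lambda(p)$. A regular loop $p'$ exists because $P\cap\operatorname{int}S$ is nonempty and open in $P$. For any loop $p$, the loop $p^jp'$ is regular for large $j$, and $\lambda(p^jp')/j\to\lambda(p)$. To prove invariance of $\Lambda_0$, it therefore suffices to treat regular loops.

For a regular loop, $\operatorname{Ad}(me^a)$ has no eigenvalue $1$ on the Lie algebra of $U$. Induction along the central series of $U$ gives $\Psi(p)=u_1me^au_1^{-1}$ with $u_1\in U$. Put $g=u_1\dot\omega\in H$. Then $g^{-1}\Psi(p)g\in M_0e^{\omega^{-1}a}$.

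By Lemma 4(b), there are words $c,c'$ with $\Psi(c)o=go$ and $\Psi(c')go=o$. Since $g^{-1}\Psi(c)$ and $\Psi(c')g$ lie in $P$, the word $c'p^jc$ is a loop and
$$\lambda(c'p^jc)=j\,\omega^{-1}\lambda(p)+O(1).$$
Hence $\Lambda_0$ is invariant. The group $\mathcal W$ permutes the roots of the unipotent radical, so $\Lambda$ is invariant too. Finally, a suitable element of $\mathcal W$ makes all positive roots of the Levi factor nonpositive on a given $\lambda$. ∎

**Lemma 6.** *For every $x\in\mathbb R^n$ there is $\lambda\in\Lambda$ with $x\in HE_\lambda$.*

*Proof.* Fix $\gamma\in(0,\gamma^*)$. Apply $\hat h^k$ to $x$, and then stabilize the resulting state for a sufficiently long time. This gives words $v_k=w_k\hat h^k$ of durations $t_k\to\infty$ with $\|\Phi(v_k)x\|\le e^{-\gamma t_k}$. The Cartan decomposition gives
$$\Phi(v_k)=\kappa_ke^{\lambda_k}\rho_k^{-1},\qquad \kappa_k,\rho_k\in K,\quad \lambda_k=a_k+Z(v_k)\in\mathfrak d^-.$$
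Since $\|\Phi(v_k)^{\pm1}\|\le e^{Lt_k}$, we have $\lambda_k=O(t_k)$. Pass to a subsequence along which $\kappa_k\to\kappa$, $\rho_k\to\rho$ and $\lambda_k/(\gamma t_k)\to\lambda\in\mathfrak d^-$. The $V_\chi$-component of $\rho_k^{-1}x$ is $O(e^{-\gamma t_k-\chi(\lambda_k)})$, which tends to zero if $\chi(\lambda)>-1$. Thus $x\in\rho E_\lambda$.

We next replace $\rho$ by an element of $H$. The set $S^{-1}o$ has interior, so some word $c$ satisfies $\kappa^{-1}\Psi(c)^{-1}o\in U^-o$. For large $k$ we can write
$$\kappa_k^{-1}\Psi(c)^{-1}o=u_ko$$
with $u_k$ convergent in $U^-$. Put $u_k'=e^{-a_k}u_ke^{a_k}$. This conjugation multiplies the root space of $-\alpha$, for $\alpha>0$, by $e^{\alpha(\lambda_k)}\le1$. The factor tends to zero unless $\alpha(\lambda)=0$. Along a subsequence, $u_k'$ therefore converges to an element $u'$ that commutes with $\lambda$ and so preserves $E_\lambda$. Now
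$$\zeta_k:=\Psi(cv_k)^{-1}o=\rho_ku_k'o\longrightarrow\zeta:=\rho u'o.$$
By Lemma 4(a), $\pi(\zeta_k)=h^{-k}\Psi(cw_k)^{-1}q\to q$. Hence $\rho u'\in H$, and $x\in\rho u'E_\lambda$.

It remains to show that $\lambda\in\Lambda$. Since $\zeta\in Y$, Lemmas 4(b) and 2 give words $c_k$ of bounded duration with $\Psi(c_k)o=\zeta_k$ for large $k$. Then $p_k=cv_kc_k$ is a loop, and
$$\Psi(p_k)=\big[\Psi(c)\kappa_ku_k\big]\,e^{a_k}\,\big[(\rho_ku_k')^{-1}\Psi(c_k)\big].$$
Both brackets stay in a compact subset of $P$. Consequently $\lambda(p_k)=\lambda_k+O(1)$, and $\lambda\in\Lambda_0\cap\mathfrak d^-\subset\Lambda$. ∎

### C. One Periodic Signal Suffices

The vector $\lambda$ in Lemma 6 depends on $x$. A degree argument removes this dependence.

**Theorem 1.** *Let (1) be completely reducible and switching stabilizable. There are a loop $p$ and a subspace $E$, invariant under $P$ and $\mathfrak z$, such that $HE=\mathbb R^n$ and $E$ lies in the stable subspace of $\Phi(p)$. In particular, (1) is eventually periodically stabilizable.*

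*Proof.* Give $\mathfrak d$ a $\mathcal W$-invariant Euclidean norm. The set
$$\mathcal A(x)=\{\lambda\in\Lambda:x\in HE_\lambda\}$$
is nonempty and $\mathcal W$-invariant, by Lemmas 5 and 6. It is the union of the closed convex sets $\{\lambda\in\Lambda:\chi(\lambda)\le-1\text{ for all }\chi\in J\}$, taken over the sets $J$ of weights with $x\in H\bigoplus_{\chi\in J}V_\chi$. Each nonempty set of this kind has a unique shortest element. So $\mathcal A(x)$ has shortest elements, and they belong to a finite set independent of $x$. Hence there is $\lambda\in\Lambda\cap\mathfrak d^-$ for which
$$X=\{x:\lambda\text{ is a shortest element of }\mathcal A(x)\}$$
is not Lebesgue null. Put $E=E_\lambda$.

We claim that each $x\in X$ lies in exactly one of the subspaces $gE$, $g\in H$. Suppose $x\in g_1E\cap g_2E$. The Bruhat decomposition of $H$ gives $g_1^{-1}g_2=b_1\dot\omega b_2$ with $b_1,b_2\in P$ and $\omega\in\mathcal W$. Then
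$$(g_1b_1)^{-1}x\in E_\lambda\cap E_{\omega\lambda}\subset E_{(\lambda+\omega\lambda)/2}.$$
By Lemma 5, the midpoint $(\lambda+\omega\lambda)/2$ belongs to $\mathcal A(x)$. It is shorter than $\lambda$ unless $\omega\lambda=\lambda$. Thus $\dot\omega E=E$ and $g_2E=g_1E$, which proves the claim.

The orbit $\mathcal E=\{gE:g\in H\}$ is a compact submanifold of a Grassmannian, because $P$ preserves $E$. Consider the vector bundle
$$\mathcal B=\{(F,x):F\in\mathcal E,\ x\in F\}$$
and the proper smooth map $\mathcal B\to\mathbb R^n$, $(F,x)\mapsto x$. By Sard's theorem, $X$ contains a regular value. That value has exactly one preimage. It follows that $\dim\mathcal B=n$ and that the map has degree $1$ modulo $2$. The map is therefore onto, so $HE=\mathbb R^n$.

Choose a loop $p$ such that a positive multiple of $\lambda(p)$ is close to $\lambda$. Then $\chi(\lambda(p))<0$ for all weights in $E$, so $E$ lies in the stable subspace of $\Phi(p)$.

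For $\xi=go$, put $E(\xi)=gE$. Every word satisfies
$$\Phi(w)E(\xi)=E(\Psi(w)\xi).\tag{3}$$
Each state lies in $E(\xi)$ for some $\xi\in Y$. By Lemmas 4(b) and 2 and the compactness of $Y$, every such $\xi$ can be sent to $o$ by a word whose duration and number of entries are uniformly bounded. By (3), this word sends the state into $E$. ∎

## IV. Continuous Selection of Switching Times

The steering word in Theorem 1 need not be continuous in the state. We first construct contracting words that are continuous in the flag $\xi\in Y$. We then deal with the discontinuities in the choice of flag.

### A. Continuous Contraction on Flags

Embed $G/P$ equivariantly in the projective space of $\bigwedge^{\dim U}\mathfrak s$, as the orbit of the line determined by the Lie algebra of $U$. Use the metric induced by the Cartan inner product on $\mathfrak s$. We say that a word *steers* $\xi$ to $\eta$ if $\Psi(w)\xi=\eta$.

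**Lemma 7.** *If a continuous map $f:Y\to Y$ is homotopic to the identity, there are continuous families of words steering $\xi$ to $f(\xi)$ and $f(\xi)$ to $\xi$. For the maps $f(\xi)=g\xi$ with $g\in H^0$, their durations can be bounded independently of $g$.*

*Proof.* By Lemma 4(b), some $g_0\in\operatorname{int}S$ acts trivially on $Y$. Near the diagonal of $Y\times Y$ there is a continuous map $k(\xi,\eta)\in K\cap H$ with $k(\xi,\eta)\xi=\eta$ and $k(\xi,\xi)=I$. To obtain it, invert $(\xi,\Omega)\mapsto(\xi,e^\Omega\xi)$, where $\Omega$ is orthogonal to the isotropy algebra of $\xi$ in the Lie algebra of $K\cap H$. Lemma 2, applied to $k(\xi,\eta)g_0$, gives $\delta>0$ and a continuous family of words of bounded duration steering $\xi$ to $\eta$ whenever their distance is at most $\delta$. Subdividing the homotopy and concatenating these words proves the first assertion.

For the second, write $g=e^\Omega e^Bu$. Here $\Omega$ lies in a fixed bounded subset of the Lie algebra of the compact connected group $K\cap H^0$. The element $B$ lies in the Lie algebra of $H$ and acts symmetrically on the exterior power. The factor $u$ lies in the unipotent radical, which acts trivially on $Y$. Join $\xi$ to $g\xi$ by following first $e^{tB}$ and then $e^{t\Omega}$, for $0\le t\le1$.

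The second part of this path has uniformly bounded length. For the first part, diagonalize the action of $B$, with eigenvalues $b_i$, and let $v(t)$ be a unit vector representing $e^{tB}\xi$. Its speed is
$$\Big(\sum_{i<j}(b_i-b_j)^2v_i^2v_j^2\Big)^{1/2}\le\sum_{i<j,\ v_iv_j\ne0}\Big|\frac{d}{dt}\arctan\frac{v_i}{v_j}\Big|.$$
Each ratio $v_i/v_j$ is monotone and has constant sign, so each summand has integral at most $\pi/2$.

The paths thus have length at most some $\ell_0$ independent of $g$ and $\xi$. Divide each path into $\lceil(\ell_0+2)/\delta\rceil$ parts with equal increments of time plus arc length. The division points are continuous in $\xi$, and consecutive ones are within distance $\delta$. Concatenation finishes the proof. ∎

In general, no continuous family of words steers all flags to $o$. We instead let the flags take turns, so that each visits $o$ in most of a large number of rounds.

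**Lemma 8.** *For each $\epsilon>0$ there is a continuous family of words $W(\xi)$, $\xi\in Y$, with*
$$\Psi(W(\xi))\xi=\xi,\qquad \big\|\Phi(W(\xi))|_{E(\xi)}\big\|\le\epsilon.$$

*Proof.* Replacing $p$ by a power, assume that $\Psi(p)\in H^0$ and $\|\Phi(p)|_E\|\le1/2$. Put $\beta=\max\{1,\|\Phi(p)\|\}$. Cover $Y$ by open sets $O_1,\dots,O_r$, each contractible within $Y$ to $o$. Choose $N>r$ with
$$2^{-(N-r)}\beta^r<1.\tag{4}$$

Let $\varphi_1,\dots,\varphi_r$ be a subordinate partition of unity. Put $\psi_0=0$ and $\psi_i=\varphi_1+\dots+\varphi_i$. For $1\le k\le N$, define
$$Y_{k,i}=\{\xi:N\psi_{i-1}(\xi)\le k-1,\ \ k\le N\psi_i(\xi)\}.$$
For fixed $k$ these sets are compact and disjoint, and $Y_{k,i}\subset O_i$. A point $\xi$ belongs to one of them unless $(k-1,k)$ contains one of the numbers $N\psi_i(\xi)$. This exception occurs for at most $r$ values of $k$.

For each $k$, choose cutoff functions equal to $1$ on the $Y_{k,i}$, with disjoint compact supports in the $O_i$. Run the contraction of $O_i$ up to the time given by its cutoff. This defines a map $f_k:Y\to Y$ homotopic to the identity. Each $\xi$ satisfies $f_k(\xi)=o$ for at least $N-r$ values of $k$.

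For an integer $j\ge1$, let $W_k(\xi)$ consist of four stages:

1. Steer $\xi$ to $\eta=f_k(\xi)$.
2. Apply $p^j$.
3. Steer $\Psi(p)^j\eta$ back to $\eta$.
4. Steer $\eta$ back to $\xi$.

By Lemma 7 this family is continuous, and the durations of stages 1, 3 and 4 are bounded independently of $j$. By (3), $\Phi(W_k(\xi))$ preserves $E(\xi)$. Its norm there is at most $C2^{-j}$ if $f_k(\xi)=o$, and at most $C\beta^j$ otherwise, where $C$ does not depend on $j$. The word $W=W_N\cdots W_1$ therefore has norm at most $C^N(2^{-(N-r)}\beta^r)^j$ on $E(\xi)$. By (4), this is less than $\epsilon$ for large $j$. ∎

### B. Converse Theorem for Smooth Sampled-Data Feedback

**Theorem 2.** *If (1) is completely reducible and switching stabilizable, then it is smoothly sampled-data stabilizable.*

*Proof.* *Step 1: a convex set of controls that preserve $Y$.* Lemma 2 at $h$ gives a continuous family $c_0(y)$, for $y\in G/H$ near $q$, with $\Psi(c_0(y))q=y$. By Lemma 4(a), for a fixed large $j$ the family $c(y)=\hat h^jc_0(h^{-j}y)$ is defined on all of $D$. It satisfies $\Psi(c(y))q=y$. For any word $w$, put
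$$\overline w=w\,c(\Psi(w)^{-1}q).$$
Then $\Psi(\overline w)\in H$, and $\overline w$ is continuous in the durations of $w$.

Take $W$ from Lemma 8 with $\epsilon=1/(2\|\Phi(c(q))\|)$, and set $F(\xi)=W(\Psi(c(q))\xi)$. Since $\overline{F(\xi)}=F(\xi)c(q)$,
$$\big\|\Phi\big(\overline{F(\xi)}\big)x\big\|\le\|x\|/2\qquad\text{for }x\in E(\xi).\tag{5}$$
Identify the words having the mode list of $F$ with their vectors of durations. Let $\mathcal D$ be a compact box of such words containing $F(Y)$. Choose $b\ge1$ with $\|\Phi(\overline d)\|\le b$ for all $d\in\mathcal D$.

*Step 2: a piecewise continuous choice of flag.* We have $\mathbb R^n=(K\cap H)E$, and the compact matrix group $K\cap H$ is real algebraic. By semialgebraic choice [25], there is a semialgebraic map $\kappa:\mathbb S\to K\cap H$ with $x\in\kappa(x)E$. A semialgebraic map is continuous off a closed semialgebraic subset of its domain of smaller dimension [25]. Repeated use of this fact gives closed sets
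$$\emptyset=X_0\subset X_1\subset\dots\subset X_n=\mathbb S$$
such that $\xi(x)=\kappa(x)o$ has a continuous restriction to each $X_j\setminus X_{j-1}$. By construction, $x\in E(\xi(x))$.

*Step 3: joining the pieces.* An *$N$-step plan* is a list of continuous maps $d_1,\dots,d_N:\mathbb S\to\mathcal D$. Its states are $x_0=x$ and $x_k=\Phi(\overline{d_k(x)})x_{k-1}$. We prove by induction on $j$ that there is $C_j\ge1$ such that, for every $N$, some $N$-step plan satisfies
$$\|x_k\|\le C_j2^{-k}\qquad(0\le k\le N,\ x\in X_j).\tag{6}$$
The essential point is that $C_j$ does not depend on $N$.

For $j=0$, take $C_0=1$ and any plan. Given a plan $(d_k)$ for $j-1$, let $O\supset X_{j-1}$ be the open set on which $\|x_k\|<2C_{j-1}2^{-k}$ for all $k\le N$. Choose a continuous $\theta:\mathbb S\to[0,N]$ that equals $N$ near $X_{j-1}$ and vanishes outside $O$. Put
$$s_k(x)=\min\{1,\max\{0,\theta(x)-k+1\}\}.$$
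For $x\in X_j\setminus X_{j-1}$, start from $\xi_0=\xi(x)$ and define
$$d_k'(x)=s_k(x)d_k(x)+(1-s_k(x))F(\xi_{k-1}),\qquad \xi_k=\Psi\big(\overline{d_k'(x)}\big)\xi_{k-1}\in Y.$$
These maps are continuous and agree with $d_k$ near $X_{j-1}$. They therefore extend continuously to $X_j$, and then to $\mathbb S$ by Tietze's theorem.

Consider the states of the new plan. On $X_{j-1}$ they are unchanged. For $x\in X_j\setminus X_{j-1}$, equation (3) gives $x_k\in E(\xi_k)$ at every step. Let $i=\lfloor\theta(x)\rfloor$. The first $i$ steps follow the old plan, and $x\in O$ if $i>0$. Hence $\|x_k\|\le2C_{j-1}2^{-k}$ for $k\le i$. Step $i+1$ multiplies the norm by at most $b$. Every later step uses $F(\xi_{k-1})$ and at least halves the norm, by (5). This proves (6) with $C_j=4bC_{j-1}$.

*Step 4: constant period and smoothness.* Take $j=n$ and $2^N\ge2C_n$. We obtain a continuous family $w_0(x)$ with $\|\Phi(w_0(x))x\|\le1/2$ on $\mathbb S$. Its total durations are bounded above, and bounded below by $t_0=(\log2)/L$. Applying it repeatedly to the normalized current state gives uniform exponential decay. Choose $T$ so that all these trajectories from $\mathbb S$ have norm at most $1/4$ at time $T$.

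The first $\lceil T/t_0\rceil$ repetitions, cut off at time $T$, form a continuous family of words of duration $T$. Approximate its duration vector uniformly by a smooth map into the open simplex $\{\tau_i>0,\ \sum_i\tau_i=T\}$. A sufficiently close approximation satisfies Definition 3. ∎

## V. Equivalent Characterizations and Their Limits

### A. From Sampled-Data Feedback to Filippov Feedback

We store the sample in a dynamic extension, a familiar device in time-varying stabilization. Because the switching times are continuous in the sample, Filippov regularization adds no motions when the stored sample is nonzero.

**Lemma 9.** *Every smoothly sampled-data stabilizable SLS has a globally exponentially stabilizing periodic controller of order $n$. Moreover, $g$ can be chosen linear in $(x,z)$, and $\nu$ invariant under positive scaling of $(x,z)$.*

*Proof.* Put $\epsilon=e^{-L}/6$. Iterating the family in Definition 3 gives a continuous family $w(z)$, $z\ne0$, of constant duration $T$. It is invariant under positive scaling and satisfies $\|\Phi(w(z))z\|\le\epsilon\|z\|$. Define a controller of period $T+1$, with a gain $k>0$, as follows.

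- On $[0,1)$, use mode $1$ and set $\dot z=A_1z+k(x-z)$.
- On $[1,T+1)$, set $\dot z=0$ and use the mode that $w(z)$ prescribes at time $t-1$. Use mode $1$ if $z=0$.

Consider any Filippov solution and put $r=z-x$. The first stage is linear and gives
$$\|r(1)\|\le e^{L-k}\|r(0)\|,\qquad \|z(1)\|\le e^L\|x(0)\|+\|r(1)\|.$$
During the second stage $z$ is constant. If $z\ne0$, then at all but finitely many times the selected mode is constant on a neighborhood of $z$. Hence $x(T+1)=\Phi(w(z))(z-r(1))$. If $z=0$, then $x(1)=-r(1)$ and $\|\dot x\|\le L\|x\|$. In both cases,
$$\|x(T+1)\|\le\epsilon\|z(1)\|+e^{LT}\|r(1)\|.$$
For the norm $R=\|x\|+\epsilon\|r\|$, it follows that
$$R(T+1)\le2\|x(T+1)\|+\epsilon\|z(1)\|\le\tfrac12\|x(0)\|+(3+2e^{LT})e^{L-k}\|r(0)\|.$$
For large $k$ this is at most $R(0)/2$. Periodicity and the linear growth bound on the vector field give global exponential stability. ∎

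### B. Two Obstructions

The first obstruction shows that time dependence is needed.

**Lemma 10.** *Suppose that every matrix in $\operatorname{co}\{A_i\}$ is nonsingular. If a time-invariant controller of some order $m\ge0$ is stabilizing in Filippov sense, then $\det(-A_1)>0$.*

*Proof.* The Filippov map is upper semicontinuous, with nonempty compact convex values. The converse Lyapunov theorem for such inclusions [26] gives a smooth positive definite function $V$ near the origin with $\nabla V(y)\cdot v<0$ for every Filippov velocity $v$ at $y\ne0$. Each such velocity has first component $Ax$ with $A\in\operatorname{co}\{A_i\}$. On a small sphere, a partition of unity therefore gives a continuous field
$$f(y)=(A(y)x,\tilde g(y)),\qquad A(y)\in\operatorname{co}\{A_i\},\qquad \nabla V\cdot f<0.$$
A gradient has index $1$ at an isolated critical point that is a local minimum [27]. Thus $\deg f=\deg(-\nabla V)=(-1)^{n+m}$.

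At $x=0$ the decrease condition involves only $\nabla_zV$. So, if $m>0$, the minimum of $V(0,\cdot)$ is an isolated critical point as well. The straight homotopy from $f$ to $(A_1x,-\nabla_zV(0,z))$ has no zero on the sphere. Indeed, its first component is nonzero if $x\ne0$, and its second has negative inner product with $\nabla_zV(0,z)$ if $x=0$. Hence $\deg f=(-1)^m\operatorname{sign}\det A_1$, and the result follows. ∎

**Theorem 3.** *For each $n\ge3$ there is a nonempty open set of irreducible pairs $(A_1,A_2)$ that are switching stabilizable, but for which no time-invariant controller of any order is stabilizing in Filippov sense.*

*Proof.* We use the classical pair
$$N_1=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad N_2=\begin{pmatrix}0&0&0\\1&0&0\\0&-1&0\end{pmatrix},$$
all of whose linear combinations are nilpotent. Their commutator is $\operatorname{diag}(1,-2,1)$. Its brackets with $N_1$ and $N_2$, together with $N_1$ and $N_2$, span the four matrix units adjacent to the diagonal. So the pair generates $\mathfrak{sl}_3(\mathbb R)$.

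The matrix $g=e^{sN_1}e^{tN_2}$ and its inverse both have trace $3-s^2t^2/4$. If $s,t>0$ and $st=2$, the characteristic polynomial of $g$ is $(\mu-1)(\mu^2-\mu+1)$, so $g^6=I$. Therefore
$$e^{-sN_1}=e^{tN_2}g^5,\qquad e^{-tN_2}=g^5e^{sN_1}.$$
The transition matrices of the pair thus form a group, which must be $SL_3(\mathbb R)$. By Lemma 1 the pair is stabilizable, and so is $(N_1+\epsilon I,N_2+\epsilon I)$ for small $\epsilon>0$.

Put $A_i=(N_i+\epsilon I)\oplus(-I_{n-3})$. This pair is stabilizable, and $\det(-A)=-\epsilon^3<0$ throughout its convex hull. Stabilizability and this sign condition both persist on a neighborhood of the pair. By Lemma 10, no pair in that neighborhood has a stabilizing time-invariant controller. The irreducible pairs form an open dense subset of it. ∎

The case $m=0$ contradicts the implication i)⇒ii) of the main theorem of [1]. The second obstruction shows that some structural hypothesis is needed even with time dependence.

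**Theorem 4.** *There is a switching stabilizable SLS with six triangular modes in $\mathbb R^4$ that is not eventually periodically stabilizable, is not smoothly sampled-data stabilizable, and has no periodic controller of any order that is stabilizing in Filippov sense.*

*Proof.* Let $(a,b,c)$ range over the six signed coordinate vectors of $\mathbb R^3$ in
$$\dot x_1=-3cx_1,\quad \dot x_2=-cx_2+ax_1,\quad \dot x_3=-cx_3+bx_1,\quad \dot x_4=cx_4+ax_3+bx_2.$$
Using the $a$- and $b$-modes for signed times $s$ and $t$ changes $x_4$ to $x_4+sx_3+tx_2+stx_1$. If $(x_1,x_2,x_3)\ne0$, this can be made zero, after which $c=1$ drives the state to the origin. Otherwise $c=-1$ does so. By Lemma 1 the system is stabilizable.

Put $\Delta=x_2x_3-x_1x_4$. Along any relaxed trajectory, with $\mu(t)=\exp(-\int_0^tc)$,
$$x_1(t)=\mu(t)^3x_1(0),\qquad \Delta(t)=\mu(t)^2\Delta(0).\tag{7}$$
The $x_4$-axis is invariant, and $x_4(t)=x_4(0)/\mu(t)$ on it. A word $p$ as in Definition 2 would need $\mu>1$ over one period to serve this axis. It would also need $\mu<1$ to serve the invariant set $\{\Delta\ne0\}$. So no such word exists.

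Suppose now that a periodic controller is stabilizing. For small $\delta>0$, consider the arc of initial conditions
$$x(0)=\delta(\sin\theta,\cos\theta,\cos\theta,-\sin\theta),\qquad z(0)=0,\qquad 0\le\theta\le\pi,$$
on which $\Delta=\delta^2$. The Filippov solutions from this arc are uniformly bounded. They form a compact set for locally uniform convergence, and by Kneser's theorem their values at any time $t$ form a connected set [21], [28]. Their $x$-components are relaxed trajectories.

At both ends of the arc, $x_1$ vanishes for all time. Hence $x_2(t)>0$ for $\theta=0$ and $x_2(t)<0$ for $\theta=\pi$. For each $t$, some solution from the arc therefore has $x_2(t)=0$. For this solution, (7) gives $|x_1x_4|=\delta^2\mu^2$ and $|x_1|\le\delta\mu^3$ at time $t$. Consequently
$$\|x(t)\|\ge\max\{\sqrt2\,\delta\mu,\ \delta/\mu\}\ge\delta.$$

Choose such solutions $y_k$ for $t=k$, and pass to a locally uniformly convergent subsequence. The limit is a solution from the arc, so it tends to zero. At some multiple of the period it lies in an open ball about the origin from which no solution reaches norm $\delta$. The same holds for $y_k$ when $k$ is large, which contradicts $\|y_k(k)\|\ge\delta$.

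Finally, Lemma 9 rules out smooth sampled-data stabilizability. ∎

### C. The Main Theorem

**Theorem 5.** *For a completely reducible system (1), the following are equivalent:*

- *i) It is switching stabilizable.*
- *ii) It is eventually periodically stabilizable.*
- *iii) It is smoothly sampled-data stabilizable.*
- *iv) Some periodic controller of order $n$ is globally exponentially stabilizing in Filippov sense.*
- *v) Some periodic controller is stabilizing in Filippov sense.*

*When they hold, each of ii), iii) and iv) can be achieved with any rate $\gamma\in(0,\gamma^*)$, and with no rate above $\gamma^*$.*

*Proof.* Theorem 1 gives i)⇒ii), and Lemma 1 gives ii)⇒i). Theorem 2 gives i)⇒iii), Lemma 9 gives iii)⇒iv), and iv)⇒v) is immediate. The $x$-component of a Filippov solution is a relaxed trajectory, by measurable selection. So v)⇒i) follows from Lemma 1 after scaling.

Let $0<\gamma<\gamma^*$. The matrices $A_i+\gamma I$ have the same invariant subspaces as the $A_i$, and they form a stabilizable system. The words supplied for that system by ii) and iii) have rate $\gamma$ for (1). For iv), take its controller from Lemma 9 and replace $g$ by $g-\gamma z$. Since $g$ is linear and $\nu$ is scale invariant, the closed-loop solutions for (1) are those of the shifted system multiplied by $e^{-\gamma t}$.

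Conversely, suppose a scheme has rate $\gamma$. By Lemma 1, the system with matrices $A_i+\gamma'I$ is stabilizable for every $\gamma'<\gamma$. Hence $\gamma\le\gamma^*$. ∎

By Theorem 3, "periodic" cannot be replaced by "time-invariant" in iv) or v). By Theorem 4, none of ii)–v) follows from i) for arbitrary SLSs.

## VI. Conclusion

Switching stabilizability does not imply Filippov stabilizability by time-invariant feedback. For completely reducible systems, it is equivalent to Filippov stabilizability by periodic dynamic feedback, to smooth sampled-data stabilizability, and to reachability of the stable subspace of one periodic signal. All these schemes have the same supremal decay rate. We have not determined whether the controller state can be removed, that is, whether a law $\nu(t,x)$ periodic in $t$ always suffices for these systems.
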